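\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{nosep}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{The worst-agent gain of distributed primal-dual dynamics\\ with nonlinear and time-varying costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On bounded-degree expanders, the distributed primal-dual dynamics contract in a Euclidean norm with constants independent of the number $N$ of agents. We ask how large the error of a single agent can be. For arbitrary smooth and strongly convex local costs with condition number $\kappa$, and augmentation gain $\rho\ge0$, we show that the worst case is $N^{\theta+o(1)}$ times the largest local perturbation, where
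\[
\theta=\frac12-\frac12\min\Big\{\frac{\rho}{2},\ \frac{1}{\sqrt{1+\kappa}}\Big\}.
\]
This exponent is exact both for the distance between two trajectories and for the error in tracking a moving optimizer. The upper bound uses a separate weighted norm for each agent and an inequality for quadratic pencils of sectorial operators.
\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}
Cisneros-Velarde, Jafarpour and Bullo~\cite{CJB} used contraction theory to study the primal-dual (PD) dynamics with which a network of agents minimizes a sum of local costs. They obtained exponential convergence, introduced a Laplacian augmentation term, and bounded the tracking error for time-varying costs. Their estimates are Euclidean, so they describe the average agent.

Each agent, however, acts on its own estimate. Suppose that every initial state is perturbed by at most one unit, or that every local gradient drifts at most at unit speed. On a well-connected network the root-mean-square error stays bounded, which still allows one agent to be wrong by order $\sqrt N$. Can the dynamics concentrate the error in this way? How much does augmentation help, and how does the answer depend on the costs?

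\paragraph*{Literature review}
Exponential stability and contractivity of PD dynamics were established in~\cite{QL,NVTS,CJB}. Better rates and tracking bounds appear in~\cite{DCGRB,GDB}; the second of these treats Laplacian constraints. Recent work covers proportional-integral-derivative and regularized variants~\cite{CHBL,VC}, and $\mathcal H_2$ performance for quadratic costs is studied in~\cite{SPMD}. The contraction and tracking estimates for the distributed dynamics use weighted Euclidean norms. We know of no earlier worst-agent bound for general costs that improves on the resulting factor $\sqrt N$.

Bounds for each agent that are uniform in $N$ are the subject of scalable input-to-state stability~\cite{BK}. Known obstructions to scalability include instability on directed graphs~\cite{GC} and on graphs with vanishing connectivity~\cite{TBS}. Our networks are undirected, well connected and exponentially stable.

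The closest mathematical results concern Laplacians on $\ell_p$. Their spectrum can depend on $p$ when volume grows exponentially; see~\cite{BHK}. Their numerical range lies in a sector of half-angle $\arcsin|1-2/p|$~\cite{LP}, and this is also the optimal angle for their functional calculus~\cite{CD}. Those theorems estimate functions of the Laplacian. They do not determine the effect of local Hessians that differ among agents, vary in time, and do not commute with the Laplacian.

\paragraph*{Contributions}
Let $\theta$ be the exponent in the abstract.

(i) We construct, for each agent, a diagonal weight in which a controlled perturbation of the Laplacian is sectorial. We also prove a lower bound for the PD pencil of any sectorial operator, with the same constant as for a scalar.

(ii) We prove that trajectories approach each other exponentially in the maximum norm with overshoot at most $N^\theta$, up to a polynomial in the degree, the inverse connectivity and $\log N$. The costs may be nonlinear, heterogeneous and time-varying, in any dimension.

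(iii) We show that $\theta$ cannot be lowered for any pair $(\rho,\kappa)$, even for time-invariant costs on bounded-degree expanders. Thus the factor $\sqrt N$ is essentially attained without augmentation. Augmentation lowers the exponent until $\rho=2/\sqrt{1+\kappa}$, and has no further effect on it.

(iv) We prove that the same exponent governs the worst-agent tracking error.

\paragraph*{Paper organization}
Section~\ref{sec:pre} introduces the dynamics and recalls the Euclidean estimate. Section~\ref{sec:th} contains the results on sectorial operators. Sections~\ref{sec:dist} and~\ref{sec:tv} treat contraction and tracking, and Section~\ref{sec:con} concludes. The extremal graphs are built in the Appendix.

\section{Preliminaries and notation}\label{sec:pre}

\subsection{Notation, definitions and useful results}
Graphs are simple, undirected and connected, with $N\ge2$ nodes, maximum degree $d$, Laplacian $L$ and algebraic connectivity $\lambda_2$. An \emph{expander family} is a sequence of graphs with $N\to\infty$, $d$ bounded above and $\lambda_2$ bounded away from zero.

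For $z=(z^1,\dots,z^N)$, with Euclidean norm $|z^i|$ on each block, and for positive weights $w_i$, set
\[
\norm z_\infty=\max_i|z^i|,\qquad \norm z_2^2=\sum_i|z^i|^2,\qquad \norm z_w^2=\sum_iw_i|z^i|^2 .
\]
Matrices of size $N\times N$ act on the agent index, and operator norms are the induced ones. Inner products are linear in the first argument. For $0<\phi<\pi/2$, an operator $A$ is \emph{$\phi$-sectorial} if every $\ip{Av}{v}$ lies in $\{re^{\ii\psi}: r\ge0,\ |\psi|\le\phi\}$.

Fix $0<\mu\le\ell$ and $\rho\ge0$, and put
\[
\kappa=\frac\ell\mu,\quad m=\frac{\ell+\mu}2,\quad k=\frac{\kappa-1}{\kappa+1},\quad
\gamma_*=\min\Big\{\frac\rho2,\frac1{\sqrt{1+\kappa}}\Big\},\quad \theta=\frac{1-\gamma_*}2 .
\]
Let $\Lambda=1+d+\log N+1/\lambda_2$. We write $a\lesssim b$, or $b\gtrsim a$, if $a\le\Lambda^Cb$ for a constant $C$ depending only on $\mu,\ell,\rho$. On an expander family, $\Lambda=O(\log N)$.

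The next lemma supplies approximate eigenvectors with nonreal eigenvalues. It is proved in the Appendix.

\begin{lemma}[Approximate eigenvectors on expanders]\label{lem:quasi}
Let $\lambda\ne0$ have argument $\psi\in(0,\pi/2)$, and let $\epsilon>0$. There is an expander family each of whose graphs carries a vector $u\in\C^N$ with
\[
\sum_iu_i=0,\qquad \norm u_\infty=1,\qquad \norm{(L-\lambda)u}_\infty\le N^{-(1-\sin\psi)/2+\epsilon}.
\]
\end{lemma}

\subsection{Review of the dynamics and their Euclidean contraction}
Agent $i$ has a cost $f_i(\cdot,t)$ on $\R^n$ and states $x^i,\nu^i\in\R^n$. We assume throughout:
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item $\nabla f_i$ and $\nabla^2f_i$ are continuous in $(x,t)$, and $\mu I\preceq\nabla^2f_i\preceq\ell I$.
\end{enumerate}
With $f(x,t)=\sum_if_i(x^i,t)$, the distributed PD dynamics are
\begin{equation}\label{eq:pd}
\dot x=-\nabla f(x,t)-\rho Lx-L\nu,\qquad \dot\nu=Lx .
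\end{equation}
The case $\rho=0$ is the distributed system of~\cite{CJB}. The term $\rho Lx$ is the augmentation used there for least squares; see also~\cite{WE}. The sum $\sum_i\nu^i$ is conserved and does not influence $x$. We therefore take $z=(x,\nu)$ in the subspace $\Z=\{z:\sum_i\nu^i=0\}$.

Call $H(t)=\diag(H_1(t),\dots,H_N(t))$ \emph{admissible} if it is continuous and its blocks are symmetric with $\mu I\preceq H_i(t)\preceq\ell I$. Averaging Hessians along segments shows that the difference of two solutions of~\eqref{eq:pd} solves
\begin{equation}\label{eq:lin}
\dot x=-(H(t)+\rho L)x-L\nu,\qquad\dot\nu=Lx
\end{equation}
for an admissible $H$. Let $\Phi(t,\tau)$ be the transition operator of~\eqref{eq:lin} on $\Z$. The following estimate is known~\cite{CJB,GDB}; we include the proof to record the constants.

\begin{lemma}[Euclidean contraction]\label{lem:euc}
For every admissible $H$ and $t\ge\tau$, we have $\norm{\Phi(t,\tau)}_2\le2e^{-c_0(t-\tau)}$. Here $c_0\gtrsim1$, and $c_0$ is bounded away from zero on each expander family.
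\end{lemma}

\begin{proof}
Let $\alpha=\min\{1/(4d),\ \mu/((\ell+2\rho d)^2+8d^2)\}$ and $V=\norm z_2^2+2\alpha x^\top L\nu$. Since $\norm L_2\le2d$, we have $\frac12\norm z_2^2\le V\le\frac32\norm z_2^2$. Along~\eqref{eq:lin},
\[
\dot V\le-2\mu\norm x_2^2+\alpha\norm{(H+\rho L)x}_2^2+2\alpha\norm{Lx}_2^2-\alpha\norm{L\nu}_2^2\le-\mu\norm x_2^2-\alpha\lambda_2^2\norm\nu_2^2 .
\]
Take $c_0=\min\{\mu,\alpha\lambda_2^2\}/3$.
\end{proof}

\section{Theoretical results on sectorial operators}\label{sec:th}

To estimate one agent we use a weight that is large there and has small total mass. A diagonal weight commutes with the local Hessians, so it preserves all information about the costs. The price is that $L$ is no longer self-adjoint. The first theorem quantifies this trade.

\begin{theorem}[A weight for each agent]\label{th:weight}
Let $o$ be a node, $0<\phi<\pi/2$ and $\gamma=\sin\phi$. There are positive weights $w_i$ and a positive diagonal matrix $D$ such that $A=L+D$ has the following properties.
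\begin{enumerate}
\item $A$ is $\phi$-sectorial for the inner product of $\norm\cdot_w$.
\item $\norm A_w\lesssim1$ and $\norm{A^{-1}}_w\lesssim1$.
\item $w_o\gtrsim1$, $\ \sum_iw_i\lesssim N^{1-\gamma}$, and $\norm{Du}_w\le4N^{-\gamma/2}\norm u_2$ for all $u$.
\end{enumerate}
\end{theorem}

\begin{remark}
The identity in the proof combines the ground-state method for Hardy inequalities~\cite{F} with the sector estimate of~\cite{LP}. The use of weights to obtain pointwise bounds follows Combes and Thomas~\cite{CT}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:weight}]
It suffices to consider $u\in\C^N$, since vector-valued statements follow by summing over coordinates. We first show that, for any positive $g\in\R^N$ and $w_i=g_i^\gamma$,
\begin{equation}\label{eq:sect}
L-\tfrac12\diag\big((Lg)_i/g_i\big)\quad\text{is $\phi$-sectorial for }\norm\cdot_w .
\end{equation}
The quadratic form of this matrix is the sum over edges $\{i,j\}$ of
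\[
(u_i-u_j)(w_i\bar u_i-w_j\bar u_j)-\tfrac12(g_i-g_j)\big(w_i|u_i|^2/g_i-w_j|u_j|^2/g_j\big).
\]
Interpolate $u$ and $g$ linearly along the edge, parametrized by $[0,1]$, and put $w=g^\gamma$ and $b=g'/g$. The edge term is the integral of
\[
E=u'(w\bar u)'-\tfrac12g'(w|u|^2/g)'
=w\Big(|u'|^2+\gamma bu'\bar u-b\re(u'\bar u)+\tfrac{1-\gamma}2b^2|u|^2\Big).
\]
For $\zeta=e^{\pm\ii(\pi/2-\phi)}$ we have $\re\zeta=\gamma$ and $|\zeta-1|^2=2(1-\gamma)$. Hence
\[
\re(\zeta E)=\gamma w\,\big|u'+\tfrac b2(\bar\zeta-1)u\big|^2\ge0 .
\]
The two signs describe the two sides of the sector, which proves~\eqref{eq:sect}.

Let $\delta_o$ be the indicator of $o$, and choose
\[
T=1+\frac{\log N}{\lambda_2},\qquad
g=\frac1N\one+\int_0^Te^{t/T}e^{-tL}\delta_o\,dt,\qquad D=\diag\Big(\frac4{Ng_i}\Big).
\]
The matrix $e^{-tL}$ is doubly stochastic and $(e^{-tL})_{oo}\ge e^{-td}$. Thus
\begin{equation}\label{eq:g}
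g_i\ge1/N,\qquad g_o\ge1/(2d),\qquad \textstyle\sum_ig_i\le1+eT .
\end{equation}
The entries of $e^{-TL}\delta_o$ are at most $1/N+e^{-\lambda_2T}\le2/N$. Integration by parts gives, entrywise,
\begin{equation}\label{eq:Lg}
Lg=\delta_o-e\,e^{-TL}\delta_o+\frac1T\Big(g-\frac\one N\Big)\ge\frac gT-\frac7N\one .
\end{equation}
Therefore $A-I/(2T)$ is the matrix in~\eqref{eq:sect} plus a nonnegative diagonal matrix. This proves (i) and $\norm{A^{-1}}_w\le2T$.

By~\eqref{eq:g} and~\eqref{eq:Lg}, $Lg\ge-7g$, so $g_j\le(d+7)g_i$ for adjacent nodes. It follows that $\norm L_w\le d+d\sqrt{d+7}$. Since $\norm D_w\le4$, this completes (ii).

The first two bounds in (iii) follow from~\eqref{eq:g} and H\"older's inequality. The third follows from $w_iD_{ii}^2=16N^{-\gamma}(Ng_i)^{\gamma-2}\le16N^{-\gamma}$.
\end{proof}

The PD dynamics involve the square of the Laplacian, and the square of a sectorial operator need not be sectorial. General functional-calculus estimates lose a constant factor, which in a small-gain argument would change the exponent. The next inequality loses nothing.

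\begin{theorem}[The PD pencil of a sectorial operator]\label{th:pencil}
Let $A$ be a $\phi$-sectorial linear operator on a complex inner product space, where $0<\phi<\pi/4$, and let $\rho\ge2\sin\phi$. For all $m>0$, $\omega\in\R$ and $v$,
\[
\norm{(A^2+\ii\omega(m+\rho A)-\omega^2)v}\ \ge\ m|\omega|\cos(2\phi)\,\norm v .
\]
\end{theorem}

\begin{proof}
The case $\omega=0$ is trivial. Conjugating the scalars of the space reverses the sign of $\omega$, and we may divide $A$ and $m$ by $|\omega|$. So assume $\omega=-1$ and $\norm v=1$. Put
\[
p=\cos2\phi,\qquad q=\sin2\phi,\qquad a=\rho\cos\phi\ge q,\qquad B=e^{-\ii\phi}A .
\]
The pencil equals $e^{2\ii\phi}(F-\ii G)$, where
\[
F=B^2-\rho\sin\phi\,B-(p+mq),\qquad G=aB+mp-q .
\]
Factor $F=(B+r')(B-r)$ with $r,r'>0$ and $rr'=p+mq$. Let $y=(B-r)v$.

\emph{Step 1: reduction to first-degree terms.}
Consider the Hermitian form $P(u,u')=\frac\ii2(\ip{Bu}{u'}-\ip u{Bu'})$, and write $P(u)=P(u,u)=-\im\ip{Bu}u$. Sectoriality says that
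\begin{equation}\label{eq:P}
0\le p\,P(u)\le q\re\ip{Bu}u .
\end{equation}
Use $-\im\ip{B^2v}v=2\re P(Bv,v)$ and $(p+mq)a-(mp-q)\rho\sin\phi=a+m\rho\sin\phi$ to expand
\[
-\im\ip{Fv}{Gv}=aP(Bv)+2(mp-q)\re P(Bv,v)+(a+m\rho\sin\phi)P(v).
\]
Since $P$ is positive semidefinite and $a\ge q$, the right side is at least $2mp\re P(Bv,v)$. Moreover,
\[
4r\re P(Bv,v)=P(Bv+rv)-P(y)\ge-P(y).
\]
With~\eqref{eq:P} and $mq\le rr'$, we obtain
\[
-2\im\ip{Fv}{Gv}\ge-\frac{mp}rP(y)\ge-r'\re\ip{By}y .
\]
On the other hand, $\norm{Fv}^2=\norm{(B+r')y}^2\ge r'^2\norm y^2+2r'\re\ip{By}y$. Setting $\xi=\re\ip{Bv}v\ge0$, we conclude that
\begin{equation}\label{eq:scalar}
\norm{(F-\ii G)v}^2\ge r'^2\norm y^2+\norm{Gv}^2\ge r'^2(r-\xi)^2+(a\xi+mp-q)^2 .
\end{equation}

\emph{Step 2: a scalar inequality.}
We show that the right side of~\eqref{eq:scalar} is at least $m^2p^2$. This is clear if $a\xi\ge q$. Otherwise write $a\xi=q(1-\delta)$ with $0<\delta\le1$, so that $\xi\le1-\delta$. We need
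\begin{equation}\label{eq:need}
r'^2(r-\xi)^2+q^2\delta^2\ge2mpq\,\delta .
\end{equation}
Define $\sigma>0$ by $mq=\sigma(1+p+\sigma)$. Then $rr'=(1+\sigma)(p+\sigma)$. At the point $1+\sigma$, the polynomial defining $F$ has the value $(1+\sigma)(2\sin\phi-\rho)\sin\phi\le0$. Hence $r\ge1+\sigma$, and
\[
r'(r-\xi)=rr'(1-\xi/r)\ge(p+\sigma)(\sigma+\delta).
\]
Since $(\sigma+\delta)^2\ge\sigma\delta$ and $p^2+q^2=1$, the left side of~\eqref{eq:need} is at least
\[
p^2(\sigma+\delta)^2+2p\sigma^2\delta+q^2\delta^2=(\delta-p\sigma)^2+2p\sigma\delta(1+p+\sigma)\ge2mpq\,\delta .\qedhere
\]
\end{proof}

\section{Distributed dynamics}\label{sec:dist}

\begin{theorem}[Worst-agent contraction]\label{th:main}
Consider the dynamics~\eqref{eq:pd} under \textup{(A1)}.
\begin{enumerate}
\item On every graph there is $\eta\gtrsim1$ such that, for every $n$ and every admissible $H$,
\begin{equation}\label{eq:upper}
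\norm{\Phi(t,\tau)}_\infty\lesssim N^\theta e^{-\eta(t-\tau)},\qquad t\ge\tau .
\end{equation}
In particular, any two solutions in $\Z$ satisfy
$\norm{z(t)-z'(t)}_\infty\lesssim N^\theta e^{-\eta t}\norm{z(0)-z'(0)}_\infty$.
\item For every $\epsilon>0$ there is an expander family with the following property. On each of its graphs there are smooth time-invariant costs on $\R^3$ satisfying \textup{(A1)}, two solutions with $\nu(0)=\nu'(0)=0$, and a time $t>0$ such that
\[
\norm{x(t)-x'(t)}_\infty>N^{\theta-\epsilon}\norm{x(0)-x'(0)}_\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
If $\rho=0$, then $\theta=1/2$ and Lemma~\ref{lem:euc} suffices. Let $\rho>0$ and define $\phi\in(0,\pi/4)$ by $\sin\phi=\gamma=\gamma_*(1-1/\Lambda)$. Since $k=1-2/(1+\kappa)$,
\begin{equation}\label{eq:margin}
\rho\ge2\sin\phi,\qquad \cos2\phi-k\ge\frac2{(1+\kappa)\Lambda},\qquad N^{(1-\gamma)/2}\le eN^\theta .
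\end{equation}
Fix a node $o$, and take $w,D,A$ from Theorem~\ref{th:weight}. Unlabelled norms in this proof are $\norm\cdot_w$, and $L^2$ norms in time are taken with respect to this norm. Define
\[
J(t)=\begin{bmatrix}-H(t)-\rho A&-A\\A&0\end{bmatrix},\qquad
J_0=\begin{bmatrix}-mI-\rho A&-A\\A&0\end{bmatrix}.
\]

\emph{Step 1: the nominal system.}
The matrix $A$ is symmetric and positive definite in the unweighted inner product. Diagonalizing it shows that $J_0$ is Hurwitz. With $Q(s)=A^2+s(m+\rho A)+s^2$,
\[
(s-J_0)^{-1}=Q(s)^{-1}\begin{bmatrix}s&-A\\A&s+m+\rho A\end{bmatrix}.
\]
By Theorem~\ref{th:pencil}, the upper left block has norm at most $1/(m\cos2\phi)\lesssim1$ for $s=\ii\omega$. For $|\omega|\le1$, Theorems~\ref{th:weight}(ii) and~\ref{th:pencil} also give
\[
\norm v\lesssim\norm{A^2v}\le\norm{Q(\ii\omega)v}+(1+m+\rho\norm A)|\omega|\norm v\lesssim\norm{Q(\ii\omega)v}.
\]
Thus $(1+|\omega|)\norm{Q(\ii\omega)^{-1}}\lesssim1$ for all $\omega$, and $K_0:=\sup_\omega\norm{(\ii\omega-J_0)^{-1}}\lesssim1$.

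\emph{Step 2: the local Hessians.}
We use the small-gain argument behind the circle criterion~\cite{Z}. Since $H$ is block diagonal, $\norm{H(t)-mI}\le km$ in the weighted norm. Let $\dot z=J(t)z+u$ with $z(0)=0$. On any interval $[0,t]$, causality and Plancherel's theorem give
\[
\norm x_{L^2}\le\frac k{\cos2\phi}\norm x_{L^2}+K_0\norm u_{L^2},\qquad
\norm z_{L^2}\le K_0\big(km\norm x_{L^2}+\norm u_{L^2}\big).
\]
By~\eqref{eq:margin}, there is $K\lesssim1$, independent of $o$, $H$ and $t$, such that
\begin{equation}\label{eq:gain}
\norm z_{L^2}\le K\norm u_{L^2}.
\end{equation}

\emph{Step 3: return to the Laplacian.}
By a time shift, take $\tau=0$. Let $z$ solve~\eqref{eq:lin} with $z(0)\in\Z$ and $\norm{z(0)}_\infty=1$. Since $L=A-D$,
\[
\dot z=J(t)z+u,\qquad u=(D(\rho x+\nu),\,-Dx).
\]
Theorem~\ref{th:weight}(iii), Lemma~\ref{lem:euc} and~\eqref{eq:margin} yield
\[
\norm{z(0)}\lesssim N^\theta,\qquad \norm{u(t)}\lesssim N^{-\gamma/2}\norm{z(t)}_2\lesssim N^\theta e^{-c_0t}.
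\]
Put $\eta=\min\{c_0/2,\,1/(2K),\,1\}$ and $y=e^{\eta t}z-e^{-t}z(0)$. Then $y(0)=0$ and
\[
\dot y=J(t)y+\eta y+\tilde u,\qquad \tilde u=e^{\eta t}u+e^{-t}(J(t)+\eta+1)z(0).
\]
As $\norm{J(t)}\lesssim1$, we have $\norm{\tilde u}_{L^2}\lesssim N^\theta$. From~\eqref{eq:gain} we get $\norm y_{L^2}\le2K\norm{\tilde u}_{L^2}\lesssim N^\theta$, and the equation then gives $\norm{\dot y}_{L^2}\lesssim N^\theta$. These bounds are uniform in the interval $[0,t]$. Since $\norm{y(t)}^2\le2\norm y_{L^2}\norm{\dot y}_{L^2}$,
\[
|z^o(t)|\le w_o^{-1/2}\norm{z(t)}\lesssim N^\theta e^{-\eta t}.
\]
The node $o$ was arbitrary, which proves~\eqref{eq:upper}.
\end{proof}

For the lower bound we construct a large oscillation sustained by a small input. Two familiar ideas enter. Approximate eigenvectors force large responses~\cite{TE}, and time-varying real perturbations can imitate complex ones~\cite{MT}.

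\begin{lemma}[A rotating solution]\label{lem:rot}
Let $n=2$ and $\epsilon>0$. There is an expander family each of whose graphs carries a smooth admissible $H$, a smooth function $b$ with $\sum_ib^i(t)=0$, and a bounded solution in $\Z$ of
\begin{equation}\label{eq:forced}
\dot x=-(H(t)+\rho L)x-L\nu+b(t),\qquad\dot\nu=Lx,
\end{equation}
such that $\norm{x(t)}_\infty=1$ and $\norm{b(t)}_\infty+\norm{\dot b(t)}_\infty\le N^{-\theta+\epsilon}$ for all $t$.
\end{lemma}

\begin{proof}
Let $\alpha=\arcsin k$ and $h=m\cos\alpha\,e^{-\ii\alpha}$. Then $\re h>0$ and $|h-m|=km$. Define
\[
\chi(s,\lambda)=s^2+(h+\rho\lambda)s+\lambda^2,\qquad \phi_*=\arcsin\gamma_* .
\]
Choose $\psi\in(\phi_*,\pi/2)$ with $(1-\sin\psi)/2>\theta-\epsilon/3$. We claim that $\chi(\cdot,\lambda)$ has a root with positive real part for some $\lambda$ of argument $\psi$.
\begin{itemize}
\item Suppose $\gamma_*=\rho/2$. As $|\lambda|\to\infty$, the ratios $s/\lambda$ tend to the roots $e^{\pm\ii(\pi/2+\phi_*)}$ of $\zeta^2+\rho\zeta+1$. The argument of one root $s$ thus tends to $\psi-\phi_*-\pi/2\in(-\pi/2,0)$.
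\item Suppose $\gamma_*=(1+\kappa)^{-1/2}$. Then $\alpha=\pi/2-2\phi_*$. As $|\lambda|\to0$, one root is $-(1+o(1))\lambda^2/h$, and $\lambda^2/h$ has argument $\pi/2+2(\psi-\phi_*)\in(\pi/2,3\pi/2)$.
\end{itemize}
This proves the claim. For $\lambda>0$ both roots have negative real part, because $s+\lambda^2/s=-h-\rho\lambda$. Rotating $\lambda$ toward the positive axis, we find $\lambda$ with $0<\arg\lambda<\psi$ and a real $\omega$ with $\chi(\ii\omega,\lambda)=0$. Note that $\omega\neq0$ because $\lambda\ne0$.

Apply Lemma~\ref{lem:quasi} to this $\lambda$, with $\epsilon/3$. Since $\chi(\ii\omega,L)=(L-\lambda')(L-\lambda)$ for a fixed $\lambda'$, we obtain
\[
\norm{\chi(\ii\omega,L)u}_\infty\le(2d+|\lambda'|)N^{-\theta+2\epsilon/3}.
\]
Identify $\R^2$ with $\C$ and set
\[
x=e^{\ii\omega t}u,\qquad \nu=\frac{e^{\ii\omega t}}{\ii\omega}Lu,\qquad b=\frac{e^{\ii\omega t}}{\ii\omega}\chi(\ii\omega,L)u,\qquad
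H_i(t)\xi=m\xi+(h-m)e^{2\ii(\omega t+\arg u_i)}\bar\xi ,
\]
with $\arg0=0$. The real-linear map $H_i(t)$ is symmetric with eigenvalues $m\pm km$, that is, $\ell$ and $\mu$. Moreover, $H_i(t)x^i(t)=hx^i(t)$. Hence~\eqref{eq:forced} holds. Both $b$ and $\nu$ have zero sum because $u$ does. The bound on $b$ and $\dot b$ holds after discarding finitely many graphs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Assume $\epsilon<\theta$, and apply Lemma~\ref{lem:rot} with $\epsilon/2$. Let $\Gamma$ be the supremum over $t>\tau\ge0$ of the $\infty$-norm of the primal-to-primal block of $\Phi(t,\tau)$. In
\[
z(t)=\Phi(t,0)z(0)+\int_0^t\Phi(t,\tau)(b(\tau),0)\,d\tau ,
\]
split the integral at $t-\tau=(\log N)/c_0$. Use Lemma~\ref{lem:euc} on the distant past and let $t\to\infty$. This gives
\[
1\le N^{-\theta+\epsilon/2}\,\big(\Gamma\log N+2N^{-1/2}\big)/c_0 .
\]
After discarding finitely many graphs, $\Gamma>N^{\theta-\epsilon}$. Fix a graph and times $t_1>t_0$ for which the block of $\Phi(t_1,t_0)$ has norm greater than $N^{\theta-\epsilon}$. By continuity, this remains true when $H$ is replaced by $mI+(1-\delta)(H-mI)$ for small $\delta>0$.

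We now let a third coordinate serve as a clock. Choose smooth, compactly supported, symmetric $2\times2$ matrix functions $\Delta_i$ on $\R$, of norm at most $(1-\delta)km$, with
\[
\Delta_i(e^{-mt})=(1-\delta)\big(H_i(t_0+t)-mI\big),\qquad0\le t\le t_1-t_0 .
\]
For small $\varepsilon>0$, choose a smooth $\varphi:[0,\infty)\to[0,1]$ that equals one near zero, vanishes on $[\varepsilon,\infty)$, and satisfies $|r\varphi'(r)|+|r^2\varphi''(r)|\le\varepsilon$. A slowly varying function of $\log r$ does this. For $(\xi,\sigma)\in\R^2\times\R$ define
\[
f_i(\xi,\sigma)=\tfrac m2(|\xi|^2+\sigma^2)+\tfrac12\varphi(|\xi|)\,\xi^\top\Delta_i(\sigma)\xi .
\]
Its Hessian is $mI+\varphi(|\xi|)\diag(\Delta_i(\sigma),0)+O(\varepsilon)$, uniformly on $\R^3$. So (A1) holds for small $\varepsilon$ if $\kappa>1$. If $\kappa=1$, it holds because $\Delta_i=0$.

The curve $x^i(t)=(0,e^{-mt})$, $\nu=0$ solves~\eqref{eq:pd}. In the $\xi$ coordinates, its variational equation is~\eqref{eq:lin} with blocks $mI+\Delta_i(e^{-mt})$. The derivative of the map $x(0)\mapsto x(t_1-t_0)$ along this curve therefore has $\infty$-norm greater than $N^{\theta-\epsilon}$. A suitable nearby initial condition gives the second solution.
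\end{proof}

\begin{remark}[Gradient tracking]
For $\rho=2$, the substitution $y=\nabla f(x,t)+Lx+L\nu$ turns~\eqref{eq:pd} into
\[
\dot x=-Lx-y,\qquad \dot y=-Ly+\tfrac d{dt}\nabla f(x,t).
\]
This is continuous-time gradient tracking, whose PD interpretation is known~\cite{NOS}. Its exponent is therefore $\frac12-\frac1{2\sqrt{1+\kappa}}$, the smallest value that any gain $\rho$ can achieve.
\end{remark}

\section{Time-varying optimization}\label{sec:tv}

Let $x^*(t)$ minimize $\sum_if_i(\cdot,t)$, and let $L^+$ be the pseudoinverse of $L$. The instantaneous equilibrium of~\eqref{eq:pd} in $\Z$ is
\[
z^*(t)=\big(\one\otimes x^*(t),\ -L^+\nabla f(\one\otimes x^*(t),t)\big).
\]
We bound the drift of each cost along the optimizer:
\begin{enumerate}[label=\textup{(A\arabic*)},start=2]
\item $\nabla f_i$ is continuously differentiable in $(x,t)$, and $|(\partial_t\nabla f_i)(x^*(t),t)|\le\beta$ for all $i$ and $t$.
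\end{enumerate}

\begin{theorem}[Worst-agent tracking]\label{th:track}
Consider the dynamics~\eqref{eq:pd} under \textup{(A1)} and \textup{(A2)}.
\begin{enumerate}
\item On every graph, with $\eta$ as in Theorem~\ref{th:main}, each solution in $\Z$ satisfies
\[
\norm{z(t)-z^*(t)}_\infty\lesssim N^\theta\big(e^{-\eta t}\norm{z(0)-z^*(0)}_\infty+\beta\big).
\]
\item For every $\epsilon>0$ there is an expander family, with time-varying quadratic costs on $\R^2$ and $\beta=1$, on which every solution satisfies
\[
\lim_{t\to\infty}\max_i|x^i(t)-x^*(t)|=N^{\theta-\epsilon}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The implicit function theorem, applied to $\sum_i\nabla f_i(x^*,t)=0$, gives $|\dot x^*|\le\beta/\mu$. Hence $|\frac d{dt}\nabla f_i(x^*(t),t)|\le(1+\kappa)\beta$. Also,
\[
\norm{L^+}_\infty\le\int_0^\infty\big\|e^{-tL}-\tfrac1N\one\one^\top\big\|_\infty dt\le\int_0^\infty\min\{2,\sqrt Ne^{-\lambda_2t}\}\,dt\lesssim1 .
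\]
Thus $\norm{\dot z^*}_\infty\lesssim\beta$. The error $z-z^*$ solves~\eqref{eq:lin}, for an admissible $H$, with the additive input $-\dot z^*\in\Z$. Variation of constants and~\eqref{eq:upper} prove (i).

For (ii), take $H$ and $b$ from Lemma~\ref{lem:rot} and let
\[
f_i(\xi,t)=\tfrac12\xi^\top H_i(t)\xi-N^{\theta-\epsilon}\,b^i(t)^\top\xi .
\]
Since $\sum_ib^i=0$, we have $x^*=0$, and (A2) holds with $\beta=1$. The solution in Lemma~\ref{lem:rot}, multiplied by $N^{\theta-\epsilon}$, solves~\eqref{eq:pd}. Every other solution in $\Z$ converges to it by Lemma~\ref{lem:euc}.
\end{proof}

\begin{remark}
In the examples of part (ii), the limiting root-mean-square error is bounded independently of $N$, by Lemma~\ref{lem:euc} and $\norm{L^+}_2=1/\lambda_2$. The growth is therefore invisible in the average. The hypothesis in~\cite{CJB} bounds $\partial_t\nabla f_i$ at every point, which is stronger than (A2). Part (i) applies under that hypothesis. We do not claim that it is sharp there for $\kappa>1$.
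\end{remark}

\section{Conclusion}\label{sec:con}

For smooth and strongly convex local costs, the worst-agent gain of the distributed PD dynamics on expanders has the exact exponent $\frac12-\frac12\min\{\rho/2,(1+\kappa)^{-1/2}\}$. Any positive augmentation improves on the Euclidean factor $\sqrt N$, but none gives a bound independent of the network size. Our extremal examples use rotating Hessians, and their degree bound depends on $\epsilon$. The exact exponents for scalar agents with $\kappa>1$, and for a prescribed degree bound, remain to be determined.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:quasi}}

We use one published fact: for every sufficiently large number of nodes there is a $4$-regular graph with $\lambda_2\ge1/2$~\cite{A}. Put $\vartheta=(1-\sin\psi)/2$ and assume, without loss of generality, that $\epsilon<\vartheta$.

\emph{The graphs.}
Take integers $K$ and $p_0$, to be chosen large in this order. Set $p_j=\lfloor2^{j/K}p_0\rfloor$ for $0\le j<K$, and $p_{j+K}=2p_j$. Define
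\[
\delta=\frac{\log2}K,\qquad c=\frac{\delta^2\cos\psi}2,\qquad b=p_0\cdots p_{K-1},\qquad a_j=\frac{bp_{j+1}}{p_j},\qquad M=\Big\lfloor\frac{cb}{|\lambda|}\Big\rfloor .
\]
The numbers $a_j$ are integers and are $K$-periodic in $j$.

For $0\le j\le R$, take classes $V_j$ and $W_j$ of $bp_j$ and $Mbp_j$ nodes. Split $V_j$ into $p_j$ groups of $b$ nodes. Join each group completely to its own set of $Mb$ nodes of $W_j$ and, if $j<R$, to its own set of $a_j$ nodes of $V_{j+1}$. These sets partition $W_j$ and $V_{j+1}$. Finally, place a $4$-regular graph with $\lambda_2\ge1/2$ inside every class.

Only $R$ will tend to infinity. Constants $C$ below do not depend on $R$. The degrees are bounded, and $N$ is comparable to $2^{R/K}$.

\emph{The spectral gap.}
The vectors that are constant on each class form an $L$-invariant subspace. On its orthogonal complement, the edges inside the classes give $L\succeq I/2$. Now let $u$ equal $u_j$ on $V_j$ and $\tilde u_j$ on $W_j$. Then
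\[
u^*Lu\ge\sum_{j<R}|V_j|\,|u_j-u_{j+1}|^2+\sum_{j\le R}|W_j|\,|u_j-\tilde u_j|^2 .
\]
The sizes $|V_j|$ and $|W_j|$ are comparable to $e^{\delta j}$, and
\[
e^{\delta j/2}|u_j-u_R|\le\sum_{j\le l<R}e^{-\delta(l-j)/2}\,e^{\delta l/2}|u_l-u_{l+1}| .
\]
Young's convolution inequality gives $\norm{u-u_R\one}_2^2\le C\,u^*Lu$. Hence $\lambda_2$ is bounded away from zero.

\emph{The vector.}
Set $\tilde u_j=u_j/(1-\lambda/b)$. Starting from $u_{-1}=u_0=1$, define $u_j$ by
\begin{equation}\label{eq:rec}
\frac{a_j}b(u_j-u_{j+1})+(u_j-u_{j-1})=\frac\lambda b\Big(1+\frac M{1-\lambda/b}\Big)u_j .
\end{equation}
Substitution shows that $(L-\lambda)u$ vanishes outside $V_R$, and equals $a_R(u_{R+1}-u_R)$ on $V_R$.

As $p_0\to\infty$ with $K$ fixed, $a_j/b\to e^\delta$ and the coefficient on the right of~\eqref{eq:rec} tends to $ce^{\ii\psi}$. The limiting recursion has the characteristic equation
\[
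(1-r)(e^\delta r-1)=ce^{\ii\psi}r .
\]
Put $r=1-\delta\zeta$ and divide by $\delta^2$. As $K\to\infty$, this quadratic equation tends to
\[
\zeta(1-\zeta)=\tfrac12\cos\psi\,e^{\ii\psi},\qquad\text{with roots}\qquad \zeta=\tfrac12(1\pm\ii e^{\ii\psi}).
\]
Their real parts are $\vartheta$ and $1-\vartheta\ge\vartheta$. We may therefore fix $K$ so that both roots $r$ satisfy $|r|<e^{-\delta(\vartheta-\epsilon/2)}$. By continuity, we may then fix $p_0$ so that the transfer matrix of~\eqref{eq:rec} over one period has spectral radius less than $2^{-(\vartheta-\epsilon/2)}$. Consequently,
\[
|u_j|\le C\,2^{-(\vartheta-\epsilon/2)j/K},\qquad \norm{(L-\lambda)u}_\infty\le CN^{-\vartheta+\epsilon/2},\qquad\norm u_\infty\ge1 .
\]
Since $\one^\top L=0$, the mean of $u$ has modulus at most $\norm{(L-\lambda)u}_\infty/|\lambda|$. Subtract this mean and normalize. For all large $R$, the resulting vector has the stated properties. \qed

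\end{document}
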